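# Limits of Entropy Estimation for Finitely Dependent Processes and Random Fields, with Applications to Match-Length Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** – We ask how accurately the entropy rate of a stationary, finite-alphabet, $m$-dependent field on $\mathbf Z^d$ can be estimated from a cube of side $n$. If the alphabet size or $m$ is large enough, depending on $d$, every estimator has worst-case error at least of order $1/\log n$ for $d=1,2$, and $(\log n)^{-1/(d-1)}$ for $d\ge3$. These orders are attained, up to a factor $\log\log n$ when $d=2$. The same bounds hold for the redundancy of universal codes, and the coding upper bound extends to all stationary fields obeying a uniform area law. For $m$-dependent processes with a fixed Doeblin constant, the sliding-window estimator of Kontoyiannis, Algoet, Suhov and Wyner attains the order $1/\log n$. Its random field version has a suboptimal exponent in every dimension $d\ge2$.

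**Index Terms** – Entropy rate, minimax risk, finite dependence, random fields, match lengths, universal coding.

## I. Introduction

Kontoyiannis, Algoet, Suhov and Wyner [10] proved that averages of longest match lengths estimate the entropy rate consistently, for stationary ergodic processes and fields satisfying a Doeblin condition. In one dimension they anticipated a bias of order $1/\log n$. The simulations in [4] confirm that bias is the main source of error. It is natural to ask whether a different estimator could do much better, at least when the source forgets its past quickly.

We study this question for sources that forget completely beyond a fixed distance. Let $\mathcal A$ be an alphabet of size $q\ge2$, and let $C(n)=\{0,\dots,n-1\}^d$. Distances are in the supremum norm and logarithms are binary. A field $\{X_u:u\in\mathbf Z^d\}$ is *$m$-dependent* if $X_U$ and $X_V$ are independent whenever $U$ and $V$ are at distance greater than $m$. For $m\ge1$, let $\mathcal P(d,q,m)$ be the class of stationary $m$-dependent laws. Write $H=H(P)$ for the entropy rate. The *redundancy* of a prefix code with length function $\ell$ is $n^{-d}E\ell(X_{C(n)})-H$. Put

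$$\kappa=\max\{1,d-1\},\qquad \epsilon_n=(\log n)^{-1/\kappa},\qquad \bar\epsilon_n=\begin{cases}\epsilon_n\log\log n,&d=2,\\ \epsilon_n,&d\ne2.\end{cases}$$

**Theorem 1.** *For every $d$ there are $q_0(d)$ and $m_0(d)$, with $q_0(1)=4$, such that the following holds whenever $q\ge q_0(d)$ or $m\ge m_0(d)$. For some $c>0$ and all large $n$, every estimator $\hat H$ satisfies*
$$\sup_{P\in\mathcal P(d,q,m)}E\,|\hat H(X_{C(n)})-H(P)|\ge c\,\epsilon_n,$$
*and every prefix code on $\mathcal A^{C(n)}$ has redundancy at least $c\,\epsilon_n$ for some $P\in\mathcal P(d,q,m)$.*

The upper bound uses a condition weaker than finite dependence.

**Area Law (AL):** *There is a constant $\gamma$ such that, for each $s\ge1$, some probability distribution $\mu_s$ on $\mathcal A^{C(s)}$ satisfies*
$$P\{X_{C(s)}=x\mid X_{\mathbf Z^d\setminus C(s)}\}\le 2^{\gamma s^{d-1}}\mu_s(x)\quad\text{a.s., for all }x.$$

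**Theorem 2.** *For all large $n$:*

*(a) Given $d,q,\gamma$, a single prefix code on $\mathcal A^{C(n)}$ has redundancy at most $C\bar\epsilon_n$ for every stationary field satisfying (AL) with constant $\gamma$. Here $C$ depends only on $d,q,\gamma$.*

*(b) Given $d,q,m$, a single estimator satisfies $E|\hat H(X_{C(n)})-H(P)|\le C\bar\epsilon_n$ for all $P\in\mathcal P(d,q,m)$. Here $C$ depends only on $d,q,m$.*

We next recall the estimators of [10]. For $d=1$, let $L_n-1$ be the length of the longest prefix of $X_0^\infty$ that occurs inside $X_{-n}^{-1}$. For $d\ge2$, let $L_n$ be the least $k$ such that $X_{-C(k)}\ne X_{-u-C(k)}$ for all nonzero $u\in C(n)$. Let $\Lambda_u^n$ be the same quantity computed with the origin moved to $u$. Truncating at the largest possible entropy, set

$$\hat H_n=\min\Big\{\log q,\ \frac{n^d\log n^d}{\sum_{u\in C(n)}(\Lambda_u^n)^d}\Big\}.$$

**Theorem 3.** *(a) Let $d=1$ and $\beta<1$. If $P\in\mathcal P(1,q,m)$ and $\max_xP\{X_0=x\}\le\beta$, then $E|\hat H_n-H|\le C/\log n$ for $n\ge2$, where $C$ depends only on $q,m,\beta$.*

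*(b) Let $d\ge2$. For the uniform i.i.d. field, $\limsup_n(\log n)^{1/d}E|\hat H_n-H|>0$.*

**Remarks:**

*1. The Doeblin condition.* An $m$-dependent field whose letters have probability at most $\beta<1$ satisfies the Doeblin condition of [10] with lag $m+1$. The four-letter processes used for Theorem 1 have uniform marginals. So, for $q\ge4$ and $\beta\ge1/4$, match lengths achieve the minimax order on the class in Theorem 3(a). For $d\ge2$ they do not achieve it, by Theorems 2(b) and 3(b).

*2. Fields satisfying (AL).* For an $m$-dependent field, let $\mu_s$ be the true law on the sites at distance greater than $m$ from the complement of $C(s)$, times the uniform law on the remaining sites. This gives $\gamma=2dm\log q$. For a Markov field of range $m$, the conditional law in (AL) takes at most $q^{(s+2m)^d-s^d}$ values, and $\mu_s$ can be their average. The condition is preserved by letter-to-letter maps, so finite-state hidden Markov fields satisfy it too. It is a worst-case form of the area law for mutual information [18].

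*3. Surface and volume.* Cubes of side $k$ determine $H$ to within $O(1/k)$. Tabulating their distribution takes $2^{O(k^d)}$ observations, which gives the rate $(\log n)^{-1/d}$. We show that, for $d\ge3$, the same accuracy needs only $2^{O(k^{d-1})}$ observations. No parametric model or conditional independence is assumed. The main step is an exchange inequality, Lemma 3, applied at all scales.

*4. Earlier work.* There are no universal redundancy rates for ergodic sources or for B-processes [15][16], and no universal rates of entropy estimation on countable alphabets [2]. Match lengths of Markov sources are analyzed in [19], and minimax estimation for reversible Markov chains in [6]. The finite-sample minimax problem for general stationary processes is described as largely open in [9]. We know of no earlier minimax rates for finitely dependent sources.

*5. Borrowed ideas.* The lower bound uses the usual birthday argument and parity constraints like those of Popescu and Rohrlich [12]. Related non-signalling systems are known to be hard to learn [17]. To obtain stationary examples we use Gilbert's non-overlapping words [5], Shearer's hard-core measure [14], and the colorings of Holroyd and Liggett [8]. In the upper bound, hiding a sample among decoys is the classical case of the convex-split technique [1]. The averaging over weights was suggested by Shearer's entropy inequality [3]. Decoupling conditions related to (AL) appear in [11].

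*6. Limitations.* We do not determine whether the factor $\log\log n$ is needed when $d=2$. For each $d$, Theorem 1 leaves out finitely many pairs $(q,m)$. The procedures in Theorem 2 are not claimed to be computationally efficient.

Section II proves Theorem 3. Sections III and IV prove Theorem 1, and Section V proves Theorem 2. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters.

## II. Applications to Match-Length Estimators

### A. Processes

**Proof of Theorem 3(a):** We may assume that $n$ is large. We compare $L_n$ with the stopping time
$$\tau(a)=\min\{l:P(X_0^{l-1})<2^{-a}\},\qquad a\ge0,$$
and we write $W(a)=X_0^{\tau(a)-1}$.

Appending $m+1$ letters to a word multiplies its probability by at most $\beta$. Choose $l_0=l_0(m,\beta)$ so that appending $l_0$ letters at least halves it. Then $H\ge1/l_0$ and
$$\tau(a)\le l_0(a+1),\qquad \tau(a+y)\le\tau(a)+l_0y\quad(y=0,1,\dots).\tag{1}$$
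A sequence has at most $l_0$ prefixes with probability in $(2^{-i-1},2^{-i}]$, so there are at most $l_02^{i+1}$ such words. Hence $W(a)$ takes at most $4ql_02^a$ values, and
$$a\le H(W(a))\le a+C.\tag{2}$$

Parse the sequence by reading a word according to this stopping rule, skipping $m$ letters, and repeating. By $m$-dependence the words are i.i.d. The string consumed in $N$ rounds has entropy between $NH(W(a))$ and $N(H(W(a))+m\log q)$. Its length takes $O(N)$ values, with mean $N(E\tau(a)+m)$ and standard deviation $O(\sqrt N)$. Comparing with a string of deterministic length shows that its entropy is also $N(E\tau(a)+m)H+o(N)$. Letting $N\to\infty$ and using (2), we get
$$|E\tau(a)-a/H|\le C.\tag{3}$$

Now take $a=\log n$. If $L_n>\tau(a)+l_0y+m$, then $W(a+y)$ occurs inside $X_{-n}^{-m-1}$, which is independent of $X_0^\infty$. Therefore
$$P\{L_n>\tau(a)+l_0y+m\}\le n2^{-a-y}=2^{-y}.\tag{4}$$

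For the other tail, let $y\le a/2$ and $W=W(a-y)$. If $L_n\le\tau(a)-l_0y$, then $W$ does not occur inside $X_{-n}^{-1}$. There are two cases.

In the first case, no occurrence of $W$ starts in $[-n,-1]$. For a fixed word, the event that it starts at $0$ and nowhere in $[-n,-1]$ has $n+1$ disjoint translates. So this case has probability at most $4ql_02^{-y}$.

In the second case, $W$ also starts at $-j$ for some $1\le j<|W|$. Put $l=\lfloor a/(4\log q)\rfloor$. We have $P\{|W|\le l\}\le2q^l2^{-a/2}\le2n^{-1/4}$. If $|W|>l$, then $X_i=X_{i-j'}$ for $m\le i<l$, where $j'$ is the least multiple of $j$ exceeding $m$. Conditioning successively at $i=m,2m+1,\dots$ bounds the probability of these equalities by $\beta^{\lfloor l/(m+1)\rfloor}$. By (1) there are $O(\log n)$ choices of $j$. Thus
$$P\{L_n\le\tau(a)-l_0y\}\le C2^{-y}+Cn^{-c},\qquad 0\le y\le a/2.\tag{5}$$

Summing (4) and (5), and using $\tau(a)=O(\log n)$, gives $E|L_n-\tau(a)|\le C$. The shifts of $\tau(a)$ are bounded by $O(\log n)$ and are $O(\log n)$-dependent, so the average of $n$ consecutive shifts has variance $O(n^{-1}\log^3n)$. With (3), this yields
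$$E\Big|\frac1n\sum_{i=0}^{n-1}\frac{\Lambda_i^n}{\log n}-\frac1H\Big|\le\frac C{\log n}.$$
The map $x\mapsto\min\{\log q,1/x\}$ is Lipschitz on $(0,\infty)$, and the result follows. ∎

### B. Random Fields

**Proof of Theorem 3(b):** Let $l\to\infty$ and $n=\lceil q^{(l+1/2)^d/d}\rceil$, so that $n^d\ge q^{l^d+l^{d-1}}$. Considering only disjoint candidate cubes, we have
$$P\{L_n\le l\}\le(1-q^{-l^d})^{\lfloor n/l\rfloor^d-1}\le\exp(-c\,q^{l^{d-1}}/l^d)=o(n^{-d}).$$
So with probability tending to one, $\Lambda_u^n\ge l+1$ for every $u\in C(n)$. On that event $\hat H_n\le(\log n^d)/(l+1)^d\le\log q-c/l$. Finally, $l$ is of order $(\log n)^{1/d}$. ∎

## III. Proof of Theorem 1

An *$R$-net* is a stationary, finitely dependent random subset of $\mathbf Z^d$ whose points are at mutual distance greater than $R$, and which comes within distance $R$ of every site. The $0$-net is $\mathbf Z^d$. Nets exist for all $R$ (Lemma 4 in the Appendix). Positive $R$ is needed only for small alphabets.

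A *marked net* is a field that is blank off the net and takes values in a finite set $\mathcal B$ on it. Let $P_*$ be its law when the marks are i.i.d. uniform and independent of the net.

**Proposition 1.** *For every $d$ there is a set $\mathcal B$ of size $2^b$, with $b=2$ when $d=1$, having the following property. Fix an $R$-net. For all large $n$ there is a finite family $\{P_\theta\}$ of stationary markings of this net such that:*

*(i) $P_*$ and all the $P_\theta$ are $m'$-dependent, where $m'$ does not depend on $n$, and $m'=1$ if $R=0$;*

*(ii) $H(P_\theta)\le H(P_*)-c\,\epsilon_n$ for all $\theta$;*

*(iii) on $C(2n)$, the average $\bar P$ of the $P_\theta$ is within total variation distance $1/n$ of $P_*$.*

**Proof of Theorem 1:** If $q\ge q_0(d):=2^b$, use $R=0$.

For a binary alphabet, use $R=2b$. Write a $1$ at each net point, the $b$ bits of its mark at the next $b$ sites in the first coordinate direction, and $0$ everywhere else. The net points are exactly the $1$'s preceded by $b$ zeros. The encoding and its inverse are therefore local, and entropy rates are preserved. The binary fields are $m_0(d)$-dependent with $m_0(d):=m'+b$. Their restriction to $C(n)$ is a function of the marked net on a translate of $C(2n)$.

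In either case we obtain laws in $\mathcal P(d,q,m)$ satisfying (ii), and satisfying (iii) on $C(n)$. Write $\delta=c\,\epsilon_n$ and $G=\{\hat H\le H(P_*)-\delta/2\}$. The risk under $P_*$ plus the average risk under the $P_\theta$ is at least
$$\tfrac\delta2\big(P_*(G)+\bar P(G^c)\big)\ge\tfrac\delta2(1-1/n).$$
This proves the first claim.

For the second, the mean length of a prefix code under $\bar P$ is at least the $\bar P$-entropy of $X_{C(n)}$. By (iii) and Fano's inequality, this is at least $n^dH(P_*)-n^{d-1}\log q-1$. Now apply (ii). ∎

To verify (i) we will use the following observation. Suppose that, for sets $U,V$ more than a fixed distance apart, $X_U$ and $X_V$ are independent given the net. Suppose also that the conditional law of $X_U$ depends only on the net within a fixed distance of $U$. Then the marked net is finitely dependent, with a range determined by those two distances and the range of the net.

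**Proof of Proposition 1 for $d=1$:** First let $R=0$. Put $k=\lceil3\log n\rceil+2$ and $r=\lceil\log k\rceil+1$. Let $\mathcal W$ be the set of binary words of length $k$ of the form $0^r1w1$, where $w$ contains no run of $r$ zeros. Occurrences of words from $\mathcal W$ at different positions cannot overlap, and
$$p:=2^{-k}|\mathcal W|\ge2^{-r-2}(1-k2^{-r})\ge\frac1{32k}.$$

Given $\theta:\mathcal W\to\{0,1\}$, define $X_i=(A_i,B_i)$ as follows. The $A_i$ are fair independent bits. Call an interval $I$ of length $k$ *tagged* if $A_I\in\mathcal W$. Given $A$, choose $B_I$ on each tagged interval uniformly among the strings of parity $\theta(A_I)$. All other $B_i$ are fair bits, and all these choices are independent. The process is stationary and has entropy rate $2-p$, which gives (ii).

For finite $U$, the density of $X_U$ relative to the uniform law is
$$\prod_{I\subset U,\ I\text{ tagged}}\Big(1+(-1)^{\theta(A_I)+\sum_{i\in I}B_i}\Big).\tag{6}$$
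If $U$ and $V$ are at distance greater than one, an interval contained in $U\cup V$ lies in one of them. So (6) factorizes, which gives (i).

The average of (6) over $\theta$ equals one whenever the tagged intervals in $U$ carry distinct words. For $U=C(2n)$, this fails with probability at most $(2n)^22^{-k}\le1/n$, which gives (iii).

For general $R$, write an independent copy of this process on the successive points of the net. These are at most $2R+1$ apart. The entropy gap is therefore at least $p/(2R+1)$. A window of length $2n$ holds at most $2n$ marks, so (iii) persists. Given the net, sets at distance greater than $2R+1$ carry independent marks. The conditional law on $U$ depends only on the net points in $U$ and on which of them are consecutive. So the observation above gives (i). ∎

## IV. The Construction for Random Fields

We now prove Proposition 1 for $d\ge2$. A cube of side $k$ must carry about $k^{d-1}$ hidden constraints, and no combination of them may correlate separated regions. We arrange this with a linear code whose words all have connected support.

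Let $\mathbf F$ be the field with $2^{9d}$ elements. Let $k$ be a multiple of $16d$, and put $h=k/(8d)$ and $K=h^{d-1}/2$.

**Lemma 1.** *There is a subspace $\mathcal C\subset(\mathbf F^d)^{C(k)}$ of dimension $2K$ such that the support of every nonzero element is nearest-neighbor connected and has at least $\frac34k^d$ sites.*

**Proof:** Take a uniformly random linear map $\mathbf F^h\to\mathbf F^k$. The probability that some nonzero vector has an image with at least $2h$ zeros is at most $|\mathbf F|^h2^k|\mathbf F|^{-2h}<1$. So there is a code $\mathcal G\subset\mathbf F^k$ of dimension $h$ and relative distance at least $1-1/(4d)$.

For $1\le j\le d-1$, the product code $\mathcal G^{\otimes j}$ has dimension $h^j$ and relative distance at least $(1-1/(4d))^j\ge3/4$. The support of each of its words is connected under moves that change one coordinate arbitrarily. This is clear for $j=1$. It follows for larger $j$ by induction, since the supports of any two nonzero parallel slices share a position.

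Let $u^{(j)}$ denote $u$ with its $j$th coordinate deleted. Let $\mathcal C$ consist of the arrays
$$v(u)=\big(g(u^{(1)}),\dots,g(u^{(d)})\big),\qquad g\in\mathcal G^{\otimes(d-1)}.$$
The dimension and the support size are as claimed. The support of $v$ is the union of the lines $\ell(j,a)=\{u:u^{(j)}=a\}$ with $g(a)\ne0$. For $j<d$, the lines $\ell(j,a)$ and $\ell(j+1,a')$ meet whenever $a$ and $a'$ agree outside coordinate $j$. Taking $a'=a$ connects the $d$ lines belonging to one $a$. The connectivity of the support of $g$ then connects all the lines. ∎

Inner products with a basis of $\mathcal C$ define a linear surjection
$$y\mapsto(\sigma_1(y),\sigma_2(y))\in\mathbf F^K\times\mathbf F^K,\qquad y\in(\mathbf F^d)^{C(k)}.$$
For an arbitrary function $\theta:\mathbf F^K\to\mathbf F^K$, let $\pi_\theta$ be the uniform law on $\{y:\sigma_2(y)=\theta(\sigma_1(y))\}$. Call a subset of $C(k)$ *full* if it contains the support of a nonzero word of $\mathcal C$. Two disjoint sets cannot both be full.

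**Lemma 2.** *Let $U,V\subset C(k)$ be at distance greater than one, with $U$ possibly empty and $V$ not full. Under $\pi_\theta$, the pattern $y_V$ is uniform and independent of $y_U$.*

**Proof:** By connectivity, every word of $\mathcal C$ supported in $U\cup V$ is supported in $U$. So any array on $U\cup V$ that vanishes on $U$ is orthogonal to all such words. By linear duality it extends to an element of $\mathcal C^\perp$. Since $\pi_\theta$ is invariant under translation by $\mathcal C^\perp$, the law of $(y_U,y_V)$ is invariant under every translation of $y_V$. ∎

**Proof of Proposition 1 for $d\ge2$:** We scatter copies of $\pi_\theta$ over the net. Forbidding all overlaps between copies could create long-range dependence. We therefore forbid only large overlaps, and use separate tracks to accommodate the others.

*Construction.* Put $\lambda=2R+1$ and $w=k/(2d)$. Let $\Gamma=\{0,\dots,2d-1\}^d$ be the set of tracks, and let $\mathcal B=(\mathbf F^d)^\Gamma$. A *cell* is a pair consisting of a net point and a track, and it holds an element of $\mathbf F^d$. Let $\nu(x)$ be the lexicographically first net point within distance $R$ of $x$. The copy anchored at $z$ occupies the cells
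$$\big(\nu(z+\lambda u),\ \lfloor u/w\rfloor\big),\qquad u\in C(k).$$
These cells are distinct because $\lambda>2R$. If the copies at $z$ and $z'$ share a cell, then $\|z-z'\|\le\lambda(w-1)+2R<\lambda w$.

Call $z,z'$ *adjacent* if $0<\|z-z'\|<\lambda w$, and put $p=\frac14(\lambda k)^{-d}$. By Lemma 5 in the Appendix, there is a stationary random set $\Pi$ of density $p$ with no adjacent points. Its restrictions to disjoint, mutually nonadjacent sets are independent. Take $\Pi$ independent of the net. Fill the copies anchored in $\Pi$ with independent samples from $\pi_\theta$, and fill all other cells independently and uniformly. This defines the stationary law $P_\theta$.

*Proof of (i).* Let $U,V$ be finite sets at distance greater than $4R+1$. Put
$$U_z=\{u\in C(k):\nu(z+\lambda u)\in U\},\qquad T_U=\{z:U_z\text{ is full}\},$$
and define $V_z$ and $T_V$ similarly. The sets $U_z$ and $V_z$ are at distance greater than one. By Lemma 2, $X_U$ and $X_V$ are independent given $\Pi$ and the net. By the same lemma, the conditional law of $X_U$ depends on $\Pi$ only through $\Pi\cap T_U$.

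Suppose that $z\in T_U$ and $z'\in T_V$ are equal or adjacent. Write $z'-z=\lambda e+f$ with $\|e\|<w$ and $\|f\|\le2R$. The sets $U_z$ and $V_{z'}+e$ each have at least $\frac34k^d$ points. They lie in $C(k)\cup(C(k)+e)$, which has fewer than $k^d+dwk^{d-1}=\frac32k^d$ points. So they intersect. This puts $U$ within distance $4R$ of $V$, a contradiction.

Hence $\Pi\cap T_U$ and $\Pi\cap T_V$ are independent given the net, and so are $X_U$ and $X_V$. For $R=0$ this is $1$-dependence. In general, the conditional law of $X_U$ depends only on the net within distance $2R$ of $U$, and the observation of Section III applies.

*Proof of (iii).* Let $k$ be the least multiple of $16d$ with $(3n)^{2d}|\mathbf F|^{-K}\le1/n$. Then $k$ is of order $1/\epsilon_n$. Condition on $\Pi$ and the net. At most $(3n)^d$ copies meet $C(2n)$. Their values of $\sigma_1$ are independent and uniform, whatever $\theta$ is, so they are distinct with probability at least $1-1/n$. When they are distinct, a uniformly random $\theta$ makes the values of $\sigma_2$ independent and uniform, exactly as under $P_*$.

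*Proof of (ii).* Describing $\Pi$ costs at most $p\log(\mathrm e/p)$ bits per site. Given $\Pi$ and the net, each copy saves $K\log|\mathbf F|$ bits. Thus, for large $k$,
$$H(P_*)-H(P_\theta)\ge p\big(K\log|\mathbf F|-\log(\mathrm e/p)\big)\ge c/k.\qquad∎$$

## V. Proof of Theorem 2

The theorem follows from the existence of a short description of the source that is nearly as useful as the source itself.

**Proposition 2.** *Let $\theta$ be a finite-valued random variable, and let each $P_\theta$ be stationary and satisfy (AL) with constant $\gamma$. Let $k$ be a sufficiently large power of two. Given $\theta$, let $X$ be the pattern on $C(k)$ under $P_\theta$. Then there is a finite-valued $Z$, conditionally independent of $X$ given $\theta$, such that*
$$H(Z)\le2^{Ck^\kappa},\qquad H(X|Z)-H(X|\theta)\le\begin{cases}Ck\log k,&d=2,\\ Ck^{d-1},&d\ne2.\end{cases}$$
*Both $C$ and the threshold for $k$ depend only on $d,q,\gamma$.*

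We also use the redundancy-capacity theorem (see [7]). For any family of distributions on a finite set, it states that $\min_\Psi\sup_PD(P\|\Psi)$ equals the supremum of $I(\theta;X)$ over finitely supported priors on the family.

**Proof of Theorem 2:** The chain rule over a tiling gives $k^dH\ge H(X_{C(k)}|X_{\mathbf Z^d\setminus C(k)})$. By (AL), the right side is at least $-E\log\mu_k(X_{C(k)})-\gamma k^{d-1}$. Therefore, for every $k$,
$$k^dH\le H(X_{C(k)})\le k^dH+\gamma k^{d-1}.\tag{7}$$
Let $k$ be the largest power of two for which the bound on $H(Z)$ in Proposition 2 is at most $\sqrt n$. Then $1/k$ is of order $\epsilon_n$.

(a) Fix a finitely supported prior, and generate $Z$ from $\theta$ independently of the field. Tile $C(n)$ by cubes of side $k$, leaving at most $dkn^{d-1}$ sites uncovered. Under the mixture law, Proposition 2 and (7) give
$$H(X_{C(n)})\le H(Z)+\lfloor n/k\rfloor^dH(X|Z)+dkn^{d-1}\log q\le n^d\big(EH(P_\theta)+C\bar\epsilon_n\big).$$
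Hence $I(\theta;X_{C(n)})\le Cn^d\bar\epsilon_n$ for every such prior. So some $\Psi$ satisfies $D(P|_{C(n)}\|\Psi)\le Cn^d\bar\epsilon_n$ throughout the class. Its Shannon code has the required redundancy, by (7) with $n$ in place of $k$.

(b) By Remark 2, (AL) holds with $\gamma=2dm\log q$. The window contains $N=\lfloor n/(k+m)\rfloor^d$ cubes of side $k$ at mutual distance greater than $m$. Their patterns $\mathbf X=(X^1,\dots,X^N)$ are i.i.d. As in (a), there is a distribution $\Psi$ with
$$E\log\frac{P(\mathbf X)}{\Psi(\mathbf X)}\le\sqrt n+CNk^d\bar\epsilon_n\quad\text{for all }P\in\mathcal P(d,q,m).$$
Set $\hat H=-\log\Psi(\mathbf X)/(Nk^d)$. Then
$$Nk^d(\hat H-H)=\log\frac{P(\mathbf X)}{\Psi(\mathbf X)}+\big[-\log P(\mathbf X)-NH(X^1)\big]+N\big[H(X^1)-k^dH\big].$$
The first term is below $-y$ with probability at most $2^{-y}$, so its absolute mean exceeds its mean by at most $3$. The second has mean zero and variance at most $CNk^{2d}$, since $P\{-\log P(X^1)>k^d\log q+y\}\le2^{-y}$. The third is bounded by (7). Dividing by $Nk^d$ completes the proof. ∎

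**Proof of Proposition 2:** We first make the reference measures finitely describable. Given a distribution $\mu$ on $N$ points, replace $\mu(x)$ by $(\lfloor N\mu(x)\rfloor+1)/(2N)$, and put any missing mass on one point. The result is at least $\mu/2$, and its values are positive multiples of $1/(2N)$.

For each cube $Q\subsetneq C(k)$, of side $s$, apply this rounding to the measure in (AL). We obtain $\mu_Q$, depending on $\theta$, such that
$$P_\theta\{X_Q=x\mid X_{C(k)\setminus Q}\}\le2^{\gamma s^{d-1}+1}\mu_Q(x).\tag{8}$$
Obtain $\mu_{C(k)}$ by rounding the law of $X$ under $P_\theta$.

If $d=1$, take $Z=\mu_{C(k)}$. Then $H(Z)\le2^{Ck}$ and $H(X|Z)\le-E\log\mu_{C(k)}(X)\le H(X|\theta)+1$. Assume from now on that $d\ge2$.

*Parameters.* Consider the tree of dyadic subcubes of $C(k)$, stopped at the side length $s_0$ with $\log k\le s_0^d<2^d\log k$. It has at most $2k^d$ cubes. Fix an integer $C_1\ge\max\{\gamma+1,4d+2,\log q\}$. For a tree cube $Q$ of side $s$, put
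$$\log r_Q=C_1(s^{d-1}+\log k),\qquad w_Q=2^d\log(2r_Q).$$
For leaves, $w_Q\ge|Q|\log q$. Let $t=k^{d-1}$.

*Stages.* At each stage of the construction we have three objects.

- A partition of $C(k)$ into tree cubes, each labeled *active* or *finished*.
- A finite family $Y$ of *decoys*. A decoy for $Q$ is a sample from $\mu_Q$. Given $\theta$, the decoys are independent of each other and of $X$.
- A finite, nonrandom list of *queries*. Each has a nonnegative integer *weight* and a *scope*, which is a union of cubes of the partition. A query is a function of $\theta$, $Y$ and a pattern $x\in\mathcal A^{C(k)}$, and it depends on $x$ only within its scope.

Let $\mathbb P$ be the true law of $(\theta,Y,X)$. Under a second law $\mathbb Q$, the pair $(\theta,Y)$ has the same distribution. Given this pair, the patterns $X_Q$ on the cubes of the partition are independent, with law $\mu_Q$ on active cubes and the uniform law on finished ones.

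For a random variable $V$, let $\Delta(V)$ be the relative entropy of its $\mathbb P$-law with respect to its $\mathbb Q$-law. Let $F_l$ consist of $X$, $Y$, and the values at $X$ of all queries of weight at most $l$. Define
$$e_l=\Delta(\theta,Y,X)-\Delta(F_l),\qquad \bar e=\frac1t\sum_{l=0}^{t-1}e_l.$$
By data processing, $e_l$ is nonnegative and nonincreasing in $l$.

Initially the root is the only cube and is active, and there are no decoys or queries. Since $\mu_{C(k)}\ge P_\theta/2$, we have $\bar e\le1$. We use two operations on an active cube $Q$.

*Release.* Replace $Q$ by its children, all active, or label it finished if it is a leaf. The ratio
$$\phi_Q(\theta,x_Q)=d\mathbb Q_{\rm old}/d\mathbb Q_{\rm new}$$
is a quotient of integers with $O(k^d)$ bits. Add it as a query with weight zero and scope $Q$. Adding a query cannot increase $e_l$. For $l\ge0$ the ratio is then a function of $F_l$, so changing $\mathbb Q$ adds $E_{\mathbb P}\log\phi_Q$ to both terms of $e_l$. Thus a release does not increase $\bar e$.

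*Exchange.* Add $2r_Q-1$ decoys for $Q$. Replace each query whose scope contains $Q$ by $2r_Q$ queries. One is the original query with its weight increased by $w_Q$, and we say that it *keeps* $Q$. Each of the others substitutes one new decoy for $x_Q$, retains the old weight, and drops $Q$ from its scope. Lemma 3 below shows that an exchange increases $\bar e$ by at most $t^{-1}w_Q\log r_Q+k^{-d}$.

*The total loss.* Release the root. Then visit all other cubes, parents before children, performing an exchange and then a release at each. Summing over dyadic $s\in[s_0,k]$, we find that at the end
$$e_{t-1}\le\bar e\le3+\frac Ct\sum_s\Big(\frac ks\Big)^d\big(s^{2d-2}+\log^2k\big)\le3+Ck\Big(\sum_ss^{d-2}+\log k\Big).\tag{9}$$
This is $O(k\log k)$ for $d=2$ and $O(k^{d-1})$ for $d\ge3$.

Let $Z$ consist of $Y$ and the values, at *all* patterns $x$, of the final queries of weight less than $t$. It is a function of $(\theta,Y)$, and $(X,Z)$ determines $F_{t-1}$. Under the final $\mathbb Q$, the pattern $X$ is uniform and independent of $(\theta,Y)$. Consequently
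$$H(X|Z)-H(X|\theta)=\Delta(\theta,Y,X)-\Delta(X,Z)\le e_{t-1},$$
and (9) gives the second assertion.

*The size of $Z$.* A final query descends from some $\phi_{Q_0}$. Given $Q_0$, we can specify the query, together with a pattern on its scope, by descending the tree from $Q_0$ through the kept cubes. At a non-leaf $Q$, we record for each child whether it is kept or which decoy replaces it. At a leaf $Q$, we record the pattern. Either record takes at most $w_Q$ bits. The full specification therefore takes at most $w_{Q_0}+t=O(k^{d-1})$ bits.

So $Z$ is determined by $2^{O(k^{d-1})}$ query values and decoys, each of $O(k^d)$ bits. This proves the first assertion. ∎

**Lemma 3.** *An exchange at an active cube $Q$ other than the root increases $\bar e$ by at most $t^{-1}w_Q\log r_Q+k^{-d}$.*

**Proof:** Write $r=r_Q$ and $w=w_Q$. Let $F_l,e_l$ refer to the stage before the exchange, and $F'_l,e'_l$ to the stage after it. Adding decoys does not change $\Delta(\theta,Y,X)$.

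Let $S$ be uniform on $\{1,\dots,r\}$ and independent of everything else, under both laws. Form a list $M$ by inserting $X_Q$ at position $S$ among the first $r-1$ new decoys. Let $M'$ be the list of the other $r$ new decoys.

For a list $L$ of $r$ patterns on $Q$ and any integer $l$, let $A_l(L)$ consist of:

- the old decoys, the pattern $X_{C(k)\setminus Q}$, and $L$;
- the values of the old queries of weight at most $l$, at each of the $r$ patterns obtained from $X$ by substituting an entry of $L$ for $X_Q$.

Put $a_l=H_{\mathbb P}(S\mid A_l(M))$, so that $0\le a_l\le\log r$.

Under $\mathbb Q$, given $\theta$, the pattern $X_Q$ is just another independent sample from $\mu_Q$. Thus $S$ is $\mathbb Q$-independent of the collection formed by $\theta$, the old decoys, $X_{C(k)\setminus Q}$, $M$ and $M'$. Since $(A_l(M),S)$ determines $F_l$, the chain rule gives
$$\Delta(F_l)\le\Delta(A_l(M))+\log r-a_l.\tag{10}$$
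By the definition of an exchange, $(F'_l,S)$ determines both $A_l(M')$ and $A_{l-w}(M)$. Hence
$$\begin{aligned}\Delta(F'_l)=\Delta(F'_l,S)&\ge\Delta\big(A_l(M'),A_{l-w}(M),S\big)\\&\ge\Delta(A_l(M'))+\log r-a_{l-w}.\end{aligned}\tag{11}$$

We now compare the leading terms in (10) and (11). Under $\mathbb P$, condition on $\theta$, the old decoys and $X_{C(k)\setminus Q}$. Let $f$ be the conditional density of $X_Q$ relative to $\mu_Q$. Relative to the law of $M'$, the list $M$ has density
$$\rho(L)=\frac1r\sum_{j=1}^rf(L_j).$$
By (8), $E(\rho(M')-1)^2\le2^{\gamma s^{d-1}+1}/r\le\chi^2$, where $\chi=k^{-C_1/2}$.

Let $P_1$ and $P_2$ be the $\mathbb P$-laws of $A_l(M)$ and $A_l(M')$, and let $P_0$ be their common $\mathbb Q$-law. Jensen's inequality gives $E_{P_2}(dP_1/dP_2-1)^2\le\chi^2$. Put $g=\log(dP_2/dP_0)$ and $B=k^d\log(2q)$. The rounding ensures that $d\mathbb P/d\mathbb Q\le2^B$, so $g\le B$. Also $P_2\{g<-y\}\le2^{-y}$. Thus $\|g\|_{L^2(P_2)}\le B+3$. By the Cauchy–Schwarz inequality, for large $k$,
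$$\begin{aligned}\Delta(A_l(M))-\Delta(A_l(M'))&=D(P_1\|P_2)+E_{P_1}g-E_{P_2}g\\&\le\log(1+\chi^2)+\chi(B+3)\le k^{-d}.\end{aligned}\tag{12}$$

Combining (10), (11) and (12), we obtain
$$e'_l-e_l\le a_{l-w}-a_l+k^{-d}.$$
The sum of $a_{l-w}-a_l$ over $0\le l<t$ telescopes, and is at most $w\log r$. Dividing by $t$ proves the lemma. ∎

## Appendix

Both facts below are known. We include derivations in the forms we use.

**Lemma 4.** (after Holroyd and Liggett) *For every $d\ge1$ and $R\ge0$ there is an $R$-net.*

**Proof:** By [8, Theorem 1], there is a stationary $1$-dependent process on $\mathbf Z$ with four colors in which neighbors always differ. For each nonzero $v$ with $\|v\|\le R$, place an independent copy on every line $u+\mathbf Zv$. Label each site with the tuple of colors it receives. This field is stationary and $R$-dependent, and distinct sites within distance $R$ have different labels.

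Go through the finitely many labels in a fixed order. At each step, select every site with the current label that is farther than $R$ from all previously selected sites. The selected set is a local function of the labels, and it is an $R$-net. ∎

**Lemma 5.** (Shearer [14]; see also [13]) *Consider a translation-invariant graph on $\mathbf Z^d$ with degrees at most $N$, where $N\ge1$, and let $p\le1/(4N)$. There is a stationary random set $\Pi$ such that, for finite $I$, the probability $P\{I\subset\Pi\}$ equals $p^{|I|}$ if $I$ has no adjacent points, and zero otherwise. Its restrictions to disjoint, mutually nonadjacent sets are independent.*

**Proof:** Call $I$ admissible if it has no adjacent points, and write $I^+$ for $I$ together with its neighbors. For finite $U$, let $\Xi(U)=\sum(-p)^{|I|}$, summed over admissible $I\subset U$. For $z\in U$,
$$\Xi(U)=\Xi(U\setminus\{z\})-p\,\Xi(U\setminus\{z\}^+).$$

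We claim that $\Xi(U)\ge(1-2p)\,\Xi(U\setminus\{z\})>0$. By induction on $|U|$, removing the neighbors of $z$ one at a time gives
$$\Xi(U\setminus\{z\})\ge(1-2p)^N\,\Xi(U\setminus\{z\}^+)\ge\tfrac12\,\Xi(U\setminus\{z\}^+),$$
and the claim follows from the recursion.

For admissible $I\subset U$, set $P\{\Pi\cap U=I\}=p^{|I|}\,\Xi(U\setminus I^+)$, which is positive. By inclusion–exclusion, these numbers define the unique law on subsets of $U$ with the required inclusion probabilities. The laws are therefore consistent and translation invariant. Independence holds because the inclusion probabilities factorize. ∎
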